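# Least Bounds and Samplers for Behavioral Structure Transfer under State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction is useful when conclusions about behavior can be moved across it. Zhang, Luo, and Baltieri (2026) proved two such guarantees for invariants, value functions, bisimulations, and behavioral metrics: safe verification by pullback and safe construction by pushforward. Their proof passes through eleven lemmas and a separate analysis of couplings. In this paper, we obtain both theorems, in their full generality, from one chain of inequalities. The chain shows that an abstract backup sends each bound of a concrete behavioral structure to another bound, so a least bound is itself behavioral. We then handle the probabilistic liftings by a change of variables on the unit interval, which also shows that they commute exactly with abstraction. Finally, we give a complete proof of the accompanying theorem on logical and quantitative semantics. The arguments use no fibrations, no calculus of adjoints, and no gluing of couplings.

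## 1. Introduction

*State abstraction* lets a reinforcement learning (RL) agent plan in a small system in place of a large one (Li et al., 2006). Whether this is sound depends on the property in question, which may be a safety predicate, a value function, a *bisimulation relation* (Givan et al., 2003), or a *bisimulation metric* (Ferns et al., 2004).

Zhang et al. (2026) treat these properties together. They model systems as *coalgebras* (Rutten, 2000) and properties as post-fixed points of an operator $T$ obtained from a *lifting*. Their main theorems transfer post-fixed points along a homomorphism $\phi:S\to Z$ (Theorems 3.12 and 3.13, with general forms C.16 and D.8). The proof develops pullback and pushforward separately and checks how each interacts with order, dynamics, and lifting.

The shortest earlier route we know comes from *fibrational coinduction* (Hermida and Jacobs, 1998). Coalgebras of a functor lifted along an opfibration again form an opfibration (Hasuo et al., 2018; see Kori et al., 2021, Proposition 3.2). This contains safe construction when all pushforwards exist. Bonchi et al. (2018, Proposition 17) show that quantale-valued coupling formulas define liftings, and that these commute with pullback for functors preserving weak pullbacks. For invariants of polynomial functors, see also Fábregas et al. (2007, Lemma 2).

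In this work, we remove this supporting theory. Call an abstract property $k$ a *bound* of a concrete property $h$ if $h\preceq\phi^*k$. When $h$ is post-fixed,

$$h\;\preceq\;T_Sh\;\preceq\;\phi^*T_Zk,$$

so $T_Zk$ is also a bound. A least bound therefore satisfies $k\preceq T_Zk$. Our contributions are as follows:

- **One proof for both transfer theorems.** Safe construction and safe verification are two ways of naming a least bound. Apart from that bound, no pushforward needs to exist.
- **One substitution for the probabilistic liftings.** We replace distributions by functions on $[0,1)$. A coupling becomes a tuple of separately chosen functions, and abstraction becomes composition.
- **A complete passage from logic to metrics.** The same representation handles the infimum over couplings, a step omitted from the proof sketch of Theorem 3.14 of Zhang et al.

The ingredients are classical. Applying a map to the least element of a set that it preserves is a step in the fixed-point argument of Tarski (1955). The displayed inequality is the calculation behind the opfibration result, carried out for an arbitrary bound. Our sampler lemma is a finite form of the transfer theorem of probability (Kallenberg, 2002, Theorem 6.10), and Fritz and Perrone (2019) use samples in a related way to construct Wasserstein spaces. What we claim is the shorter overall proof that these ingredients give.

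Section 2 fixes the systems, Section 3 states the results, and Section 4 reads them in RL terms. Appendices A and B contain all proofs, and Appendix C compares them with the earlier ones. No cited result is used in a proof.

## 2. Behavioral Systems

In this section, we recall the systems and maps used by Zhang et al. (2026). We write in terms of sets. Appendix B explains why the transfer proofs apply unchanged in any category with finite products.

**Definition 2.1** (System and homomorphism). Let $F$ be a functor. A *system* is a set $X$ with a map $t_X:X\to FX$. A map $\phi:S\to Z$ between systems is a *homomorphism* if

$$F\phi\circ t_S=t_Z\circ\phi. \tag{1}$$

**Example 2.2** (Environments). Write $\mathbb PX$ for the finitely supported distributions on $X$, and $\mathbb Pf(\mu)$ for the image of $\mu$ under $f$. An environment with actions $A$ and observations $O$ has type $FX=(\mathbb PX)^A\times O$. Fixing a policy gives type $FX=\mathbb PX\times O$. In both cases, (1) says that the encoder $\phi$ preserves observations and next-state distributions.

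## 3. Behavioral Semantics

We next recall bundles and liftings in Sections 3.1 and 3.2, introduce bounds in Section 3.3, and state the theorems in Section 3.4. Throughout, $n$ is an arity and $(V,\preceq)$ is a preordered set. Typical choices are truth values under implication, and $\mathbb R$ or $[0,\infty]$ under $\geq$.

### 3.1 Bundle and pullback

**Definition 3.1** (Bundle). A *bundle* on $X$ is a map $h:X^n\to V$. Bundles are compared pointwise. For $f:X\to Y$ and a bundle $k$ on $Y$, the *pullback* is $f^*k=k\circ f^n$.

Being precomposition, pullback satisfies $(g\circ f)^*=f^*g^*$ and preserves $\preceq$. It also reflects $\preceq$ when $f^n$ is surjective.

### 3.2 Lifting of bundles

**Definition 3.2** (Lifting). A *lifting* $\lambda$ of $F$ sends each bundle $h$ on a set $X$ to a bundle $\lambda h$ on $FX$, so that for every $f:X\to Y$,

$$h\preceq f^*k\quad\Longrightarrow\quad\lambda h\preceq(Ff)^*\lambda k. \tag{2}$$

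It is *strict at $f$* if $\lambda(f^*k)=(Ff)^*\lambda k$ for all $k$.

**Definition 3.3** (Behavioral structure). The *closure operator* of a system $X$ is $T_Xh=t_X^*\lambda h$. A bundle $h$ is *behavioral* if $h\preceq T_Xh$.

The transfer theorems concern arbitrary liftings. The particular liftings of Zhang et al. are assembled from operators by the following rules.

**Definition 3.4** (Operator lifting). An *operator lifting* is a family obtained by finitely many applications of these rules.

1. **Identity and constants.** For the identity functor, $\lambda h=h$. For a constant functor $O$, $\lambda h$ is a fixed bundle $h_O$.

2. **Products.** Given families $\lambda^j$ for $F_j$, $j\in J$, and an order-preserving map $c:V^J\to V$, the family for $\prod_jF_j$ is
$$(u_1,\dots,u_n)\mapsto c\Big(\big(\lambda^jh(u_{1,j},\dots,u_{n,j})\big)_{j\in J}\Big).$$

3. **Coproducts** ($n=1$). On each summand of $F_1+F_2$, use the family of that summand.

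4. **Probability.** Given a family $\lambda$ for $F$, the family for $\mathbb PF$ is $h\mapsto W(\lambda h)$, where $W$ is one of
$$Wg(\mu_{1:n})=\bigvee_{\pi\in\Pi(\mu_{1:n})}\odot\,\mathbb Pg(\pi),\qquad Wg(\mu_{1:n})=\odot\,\mathbb Pg(\mu_1\otimes\dots\otimes\mu_n). \tag{3}$$

Here $\Pi(\mu_{1:n})$ is the set of couplings. The *barycenter* $\odot:\mathbb PV\to V$ is order-preserving, meaning that $\odot\,\mathbb Pa(p)\preceq\odot\,\mathbb Pb(p)$ whenever $a\preceq b$ pointwise. The joins in (3) are assumed to exist, and one join is fixed for each set of values.

Rule 2 covers discounting ($|J|=1$), combinators ($|J|=2$), and aggregation over actions ($J=A$). The formulas in (3) are the *Wasserstein* and *independent* liftings. For $n=1$, the latter is the usual unary lifting.

### 3.3 Bounds of bundles

**Definition 3.5** (Bound). Given $\phi:S\to Z$, a *bound* of a bundle $h$ on $S$ is a bundle $k$ on $Z$ with $h\preceq\phi^*k$. It is *least* if $k\preceq k'$ for every bound $k'$.

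The *pushforward* $\phi_*h$ is a least bound by definition. On sets, its value at $y_{1:n}$ is the least upper bound of $h$ on the fiber of $\phi^n$ over $y_{1:n}$. In a general category, it is specified by $\phi_*h\preceq k\iff h\preceq\phi^*k$.

### 3.4 Behavioral structure transfer

Fix any lifting $\lambda$ and any homomorphism $\phi:S\to Z$.

**Transfer along homomorphisms.** Both main theorems are instances of one lemma.

**Lemma 3.6** (Least bound). *If $k$ is a bound of $h$, then $T_Zk$ is a bound of $T_Sh$. Consequently, every least bound of a behavioral bundle is behavioral.*

**Theorem 3.7** (Safe verification; Zhang et al., 2026). *For every bundle $k$ on $Z$, we have $T_S\phi^*k\preceq\phi^*T_Zk$. Moreover:*

1. *If $\phi^n$ is surjective, as it is when $\phi$ is, and $\phi^*k$ is behavioral, then $k$ is behavioral.*
2. *If $\lambda$ is strict at $\phi$, then $T_S\phi^*=\phi^*T_Z$, and $\phi^*$ preserves behavioral bundles and fixed points.*

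Thus an abstract property can be checked on the concrete states that it describes.

**Theorem 3.8** (Safe construction; Zhang et al., 2026). *Let $h$ be a bundle on $S$ whose pushforward exists. If $h$ is behavioral, then so is $\phi_*h$. For any such $h$, behavioral or not, $\phi_*T_Sh\preceq T_Z\phi_*h$ whenever the left side exists.*

Thus the tightest abstract description of a behavioral structure is again one.

**Transfer for operator liftings.** To apply the theorems to the formulas used in RL, one must establish (2). We prove an equality that implies it.

**Proposition 3.9** (Substitution). *Every operator lifting is a lifting and is strict at every map.*

For these liftings, safe verification along a surjection is therefore an equivalence. Zhang et al. establish only an inequality for couplings. Equality for quantale-valued couplings is known from Bonchi et al. (2018).

**Logical and quantitative bundles.** The last theorem is not needed for transfer. Let $z$ be the predicate $x\mapsto(x=0)$ on $[0,\infty]$.

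**Theorem 3.10** (Zero sets; Zhang et al., 2026). *Let $\lambda^Q$ and $\lambda^L$ be operator liftings over $[0,\infty]$ and over truth values, built by the same rules. Suppose that their corresponding ingredients satisfy*

$$z\circ h_O^Q=h_O^L,\qquad z\circ c^Q=c^L\circ z^J,\qquad z\circ\odot^Q=\odot^L\circ\mathbb Pz. \tag{4}$$

*Then $z\circ\lambda^Qh=\lambda^L(z\circ h)$ for every quantitative bundle $h$.*

No continuity of the barycenter is assumed.

## 4. State Abstraction in Reinforcement Learning

This section spells out two instances. Let $r(x)$ be the reward read from the observation at $x$, and let $0<\gamma<1$.

### 4.1 Value functions

Fix a policy, and take $n=1$ and $V=(\mathbb R,\geq)$. The Bellman operator

$$Tv(x)=r(x)+\gamma\,\mathbb E_{x'\sim\mathrm t(x)}v(x')$$

comes from an operator lifting. Its behavioral bundles are the supersolutions $v\geq Tv$. By Theorem 3.8, the fiberwise infimum of a concrete supersolution is an abstract supersolution, provided these infima are finite. By Theorem 3.7 and Proposition 3.9, every solution of the abstract Bellman equation pulls back to a solution of the concrete one.

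### 4.2 Bisimulation metrics

Take $n=2$, $V=([0,\infty],\geq)$, and

$$Td(x,x')=|r(x)-r(x')|+\gamma\sup_{a\in A}\;\inf_{\pi\in\Pi(\mathrm t(x,a),\,\mathrm t(x',a))}\mathbb E_\pi d.$$

Since $T_S\phi^*=\phi^*T_Z$, each concrete iterate starting from $d=0$ is the pullback of the corresponding abstract iterate. The whole metric computation can therefore be done on $Z$.

## 5. Conclusion

**Summary.** Safe verification and safe construction both say that a least bound of a behavioral structure is behavioral. This takes one chain of inequalities. For liftings built from operators, the hypothesis of that chain follows by substitution.

**Scope and limitations.** If one grants (2) and asks only for safe construction, our argument is the opfibration argument in elementary form, and its central calculation is no shorter. The saving lies in the complete result, which comprises both theorems under their stated hypotheses and the verification of the liftings. Proposition 3.9 and Theorem 3.10 concern finitely supported distributions, as does the main text of Zhang et al. Theorems 3.7 and 3.8 hold for every functor and lifting.

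## A. Lifting

In this section, we represent distributions by samplers and prove Proposition 3.9.

**Definition A.1** (Sampler). A *sampler* is a map $\xi:[0,1)\to X$ that is constant on each cell of some finite partition into nonempty intervals $[a,b)$. Write $\operatorname{law}\xi$ for its distribution under length, and $R(\mu)$ for the set of samplers with law $\mu$.

Every $\mu\in\mathbb PX$ has a sampler, obtained by giving each $x$ in its support an interval of length $\mu(x)$.

**Lemma A.2.** *For $f:X\to Y$ and $\mu\in\mathbb PX$, we have $\{f\circ\xi:\xi\in R(\mu)\}=R(\mathbb Pf(\mu))$.*

*Proof.* Put $\nu=\mathbb Pf(\mu)$. If $\xi$ has law $\mu$, then $f\circ\xi$ has law $\nu$. Conversely, let $\eta\in R(\nu)$. On a cell where $\eta=y$, we have $\nu(y)>0$. Cut this cell in the proportions $\mu(x)/\nu(y)$, for $x\in f^{-1}(y)\cap\operatorname{supp}\mu$, and let $\xi=x$ on the corresponding piece. Then $f\circ\xi=\eta$, and each $x$ receives total length $\mu(x)$. ∎

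*Proof of Proposition 3.9.* Each rule preserves order in $h$. It therefore suffices to prove strictness, since $h\preceq f^*k$ then gives $\lambda h\preceq\lambda(f^*k)=(Ff)^*\lambda k$.

We use induction on the rules. Rule 1 is strict by definition. Rules 2 and 3 preserve strictness because $Ff$ acts separately on each coordinate or summand.

For rule 4, the couplings of $\mu_{1:n}$ are exactly the joint laws of tuples with $\xi_i\in R(\mu_i)$. Indeed, such a joint law has the right marginals, and the coordinates of a sampler of a coupling form such a tuple. Substituting $\eta_i=f\circ\xi_i$ by Lemma A.2 gives

$$
\begin{aligned}
W(f^*k)(\mu_{1:n})
&=\bigvee_{\xi_i\in R(\mu_i)}\odot\operatorname{law}k(f\circ\xi_1,\dots,f\circ\xi_n)\\
&=\bigvee_{\eta_i\in R(\mathbb Pf(\mu_i))}\odot\operatorname{law}k(\eta_1,\dots,\eta_n)
\;=\;\big((\mathbb Pf)^*Wk\big)(\mu_{1:n}).
\end{aligned}
$$

For the independent lifting, evaluate the $i$th sampler at the $i$th coordinate of a uniform point of $[0,1)^n$. All choices of samplers then give the same value, and the same calculation holds without the joins.

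Applying this identity to the map $Ff$ completes the induction:

$$W(\lambda f^*k)=W\big((Ff)^*\lambda k\big)=(\mathbb PFf)^*W(\lambda k).\qquad∎$$

If the component families in rules 2–4 are arbitrary liftings, the same steps prove (2), with $\preceq$ in place of equality wherever the induction hypothesis is used.

## B. Proofs

We first prove the transfer theorems, then the theorem on zero sets.

### B.1 Transfer along homomorphisms

*Proof of Lemma 3.6.* Let $h\preceq\phi^*k$. By (2) and then (1),

$$T_Sh=t_S^*\lambda h\;\preceq\;t_S^*(F\phi)^*\lambda k\;=\;\phi^*t_Z^*\lambda k=\phi^*T_Zk. \tag{5}$$

If $h\preceq T_Sh$, this makes $T_Zk$ a bound of $h$. If $k$ is a least bound, it follows that $k\preceq T_Zk$. ∎

*Proof of Theorem 3.7 (safe verification).* Take $h=\phi^*k$. The stated inequality is (5). If $\phi^n$ is surjective, then $\phi^*k\preceq\phi^*k'$ implies $k\preceq k'$, so $k$ is a least bound of $h$ and the lemma applies. If $\lambda$ is strict at $\phi$, then (5) is an equality, and we apply $\phi^*$ to $k\preceq T_Zk$ or to $k=T_Zk$. ∎

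*Proof of Theorem 3.8 (safe construction).* Take $k=\phi_*h$. It is a least bound, so the lemma applies. By (5), $T_Zk$ is a bound of $T_Sh$, so it lies above the least bound $\phi_*T_Sh$. ∎

**General categories.** Zhang et al. also allow $V$ to be an internally preordered object of a category with finite products. There, $h\preceq h'$ means

$${\preceq_V}\circ\langle h,h'\rangle=\top,$$

where $\top$ is the constantly true predicate. This equation survives precomposition, and a precomposed epimorphism can be cancelled from it. So the facts following Definition 3.1 still hold, with "epimorphism" for "surjective". The three proofs above use no elements and apply verbatim. This gives every clause of their Lemma 3.11 and Theorems C.16 and D.8.

### B.2 Logical and quantitative bundles

*Proof of Theorem 3.10.* We use induction on the rules. By (4), $z$ passes through every operation except possibly the join over couplings. That join is an infimum on the quantitative side and an existential quantifier on the logical side. Writing $\odot$ for $\odot^Q$, it remains to prove, for a quantitative bundle $g$, that

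$$\inf_{\pi\in\Pi(\mu_{1:n})}\odot\,\mathbb Pg(\pi)=0\quad\Longrightarrow\quad\odot\,\mathbb Pg(\pi_0)=0\ \text{ for some }\pi_0\in\Pi(\mu_{1:n}). \tag{6}$$

The converse is immediate.

The couplings form a nonempty compact set of distributions on the finite set $E=\prod_i\operatorname{supp}\mu_i$. Choose $\pi_0$ to maximize $\pi\{g=0\}$, and call the maximum $m$. Choose a real $\delta>0$ no larger than any positive value of $g$ on $E$. Let $\beta$ be the sampler equal to $0$ on $[0,m)$ and to $\delta$ on $[m,1)$.

For any coupling $\pi$, the nondecreasing sampler $\alpha$ of $\mathbb Pg(\pi)$ vanishes only within $[0,m)$, so $\alpha\geq\beta$. Order preservation of $\odot$, applied on the cells of a common partition, gives

$$\odot\,\mathbb Pg(\pi)\;\geq\;\odot\operatorname{law}\beta.$$

If the infimum in (6) is zero, then $\odot\operatorname{law}\beta=0$. By (4), whether a barycenter vanishes depends only on the mass at $0$. Both $\operatorname{law}\beta$ and $\mathbb Pg(\pi_0)$ have mass $m$ there, which proves (6). ∎

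## C. Discussion

This section records what the proofs remove and which hypotheses must stay.

### C.1 Comparison with earlier proofs

| Step | Zhang et al. (2026) | Fibrational route | This paper |
|---|---|---|---|
| Verification | Six lemmas on pullback | Reindexing comparison, then cancellation | Lemma 3.6 at $h=\phi^*k$ |
| Construction | Five further lemmas, with adjoints along $\phi$ and $F\phi$ | Cocartesian factorization in an opfibration | Lemma 3.6 at $k=\phi_*h$ |
| Coupling formula is a lifting | Coupling fibers and an oplax transformation | Predicate lifting, change of base, direct image | Substitution $\eta_i=f\circ\xi_i$ |
| Coupling formula is strict | Not established | Weak pullback preservation | The same substitution |

Working with a single bound also avoids an existence question. Take $V=\mathbb R$ and merge two states into one. Every bundle has a pushforward along this $\phi$. However, the fiber of $\mathbb P\phi$ is an interval, on which a real function can be unbounded below. Hence $(\mathbb P\phi)^*$ has no left adjoint, and real-valued bundles do not form an opfibration. The earlier routes must enlarge $V$ or track partially defined adjoints, whereas (5) applies as written.

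### C.2 Hypotheses of the transfer lemma

The proof of Lemma 3.6 uses (1), (2), and $h\preceq T_Sh$ once each, and none can be dropped. The last is needed already for $\phi=\mathrm{id}$. For the other two, take predicates, the identity functor, $S=\{0,1\}$, and $t_S=\mathrm{id}$.

- **Without (1).** Let $Z=S$, $\phi=\mathrm{id}$, and $\lambda h=h$, and let $t_Z$ swap the states. The predicate $\{0\}$ is behavioral on $S$ but not on $Z$.
- **Without (2).** Let $Z$ be a point. Let $\lambda h$ be false on one-point sets and equal to $h$ elsewhere. The true predicate is behavioral on $S$ but not on $Z$.

### C.3 The infimum over couplings

For expectation, (6) is standard (see Deng and Du, 2011, Theorem 3.5). For general functors, Baldan et al. (2014, Proposition 4.8) take it as a hypothesis.

It does not follow from (4) alone. Let $\odot\rho$ be the smallest mass of an atom of $\rho$ in $(0,\infty]$, or zero if there is none. This satisfies (4) with the almost-sure operator. Take both marginals uniform on $\{0,1\}$, and let $g$ equal $1$ on the diagonal and $2$ off it. The coupling with off-diagonal mass $\varepsilon\in(0,\tfrac12]$ has value $\varepsilon$, so the infimum is zero although $g$ never vanishes. Order preservation, which Zhang et al. assume of their operators in their Appendix B, excludes this example.
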